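# When Diffusion Models Start to Overfit: Training Timescales beyond Light-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models learn to generalize long before they fit their training set. Bonnaire, Urfin, Biroli and Mézard traced this delay to two bulks in the spectrum of a random features model, using light-tailed data, Gaussian equivalence and the replica method. We prove a non-asymptotic description of this spectrum, and of the training trajectory, for every dataset of bounded mean energy and large effective rank. It yields closed spectral equations for scale mixtures with no moment condition on the scale. For data of finite variance, it determines the generalization loss up to constant factors. The memorization time stays linear in the number of samples $n$, but the tails control its onset. With ReLU features and tail index $2<\alpha<4$, the generalization loss grows as the power $\alpha/2-1$ of the rescaled training time, and for $\alpha\le2$ the generalization window closes. For data of concentrated norm, we obtain both learning curves in closed form and prove that a third bulk detaches at an explicit ratio of width to sample size. In wide networks this bulk carries the overfitting.

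## 1 Introduction

Diffusion models generate data by reversing a noising process with a learned score function [1, 2]. The exact minimizer of their training loss reproduces the training set, so their success depends on training not reaching it. Experiments reveal two training times [3, 4]. Good samples appear at a time $\tau_{\rm gen}$ that is independent of the dataset size $n$, and memorization begins at a time $\tau_{\rm mem}\propto n$.

Bonnaire et al. [3] explain this separation in a random features network, whose relaxation rates are set by the eigenvalues of a feature correlation matrix $U$. Their Theorem 3.1 gives equations for its limiting spectrum. Their informal Theorem 3.2 splits the spectrum into an atom, a fast bulk $\rho_2$ and a slow bulk $\rho_1$. They assume sub-Gaussian data and ask what heavy tails would change. We answer this question, and also determine which eigenvalues the losses depend on.

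**Contributions and theoretical picture.** Our starting point is that a sample $x\in\mathbb R^d$ is overfitted at a rate that depends on its radius $|x|/\sqrt d$.

- Theorem 1 approximates the spectrum and the training trajectory for a fixed, arbitrary dataset. The error is explicit, and $n$ need not be proportional to $d$.
- Theorem 2 extends the equations of [3] to every law of the radius, including laws without a mean.
- Theorem 3 proves the two-bulk picture for data of finite variance and gives matching upper and lower bounds on the generalization loss. For ReLU features, the behavior changes at tail indices 4 and 2.
- Theorem 4 returns to concentrated radii. It gives exact train and test curves at every ratio of width to sample size, and locates a bulk that is absent from Theorem 3.2 of [3].

The proofs, given in the Supplementary Material (SM), assume no Gaussian equivalence principle.

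**Related works.**

- George et al. [5] introduced the model and computed its ridge learning curves by Gaussian equivalence; see [6] for manifold data. Our Hermite expansion in the noise follows [3, 5].
- Nicoletti et al. [7] treat finite Gaussian mixtures with replicas. They observe three bulks and find that classes of high variance are memorized first. They leave the asymptotic test loss open.
- The closest rigorous work is by Latourelle-Vigeant et al. [8]. They solve the dynamics for inner-product kernels, which model infinite width, with $n\asymp d$ and data satisfying a log-Sobolev inequality. Urfin et al. [9] study kernels with finitely many noise draws and sub-Gaussian data. Both identify $d$ slow modes, of which our third bulk is the finite-width counterpart. To our knowledge, the width threshold, the finite-width curves of Theorem 4 and the heavy-tailed results are new.
- Conditioning on the data and using concentration in the weights is the method of Louart et al. [10]; see also [11, 12]. We combine it with the leave-one-out argument of [13] and the comparison of gradient flow with ridge regression [14]. Scale mixtures were studied in other problems in [15, 16]. The detachment of the third bulk is a Baik–Ben Arous–Péché transition [17, 18], and the measure in Theorem 4 is a reweighted spectral measure of a spiked Wishart matrix [19].

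**Setting: score learning at a fixed noise level.** Fix a diffusion time $t>0$, and put $a=e^{-t}$ and $\Delta=1-a^2$. A noised sample is $x_t=ax+\sqrt\Delta\,\xi$ with $\xi\sim\mathcal N(0,I_d)$. A score model $\mathbf s$ has loss
$$d^{-1}\,\mathbb E\,|\sqrt\Delta\,\mathbf s(x_t)+\xi|^2 .$$
This is $\mathcal L_{\rm train}$ when $x$ is uniform on the training set $x^1,\dots,x^n$, and $\mathcal L_{\rm test}$ when $x$ is a fresh sample. We write $\mathcal L_{\rm gen}=\mathcal L_{\rm test}-\mathcal L_{\rm train}$. As in the analytical part of [3], $\tau_{\rm mem}$ is the timescale on which this gap opens.

## 2 Spectrum and training dynamics of a random features network

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The letter $g$ denotes a standard Gaussian variable. For a network of width $p$ we set
$$\psi_n=n/d,\qquad \psi_p=p/d,\qquad \gamma=p/n,\qquad R_x=|x|/\sqrt d .$$
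The data matrix is $X=[x^1|\cdots|x^n]$, and $\hat\Sigma=XX^\top/n$.

**Setting.** The score is $\mathbf s_A(x)=A\,\sigma(Wx/\sqrt d)/\sqrt p$. The activation $\sigma$ is Lipschitz and need not be centered. The matrix $W\in\mathbb R^{p\times d}$ is frozen, with independent standard Gaussian rows $w_i$. Training follows $\dot A=-d^2\nabla_A\mathcal L_{\rm train}$ from $A(0)=0$. With $\sigma^\nu=\sigma(Wx_t^\nu/\sqrt d)$, let
$$U=\frac1n\sum_\nu\mathbb E_\xi[\sigma^\nu\sigma^{\nu\top}],\qquad V=\frac1n\sum_\nu\mathbb E_\xi[\sigma^\nu\xi^\top].$$
At training time $\tau$, put $\theta=2\Delta\tau/\psi_p$ and $\varphi_\theta(x)=(1-e^{-\theta x})/x$. Solving the linear flow gives $A=-\sqrt{p/\Delta}\,P$, where
$$P=V^\top\varphi_\theta(U),\qquad B(\theta)=PV,\qquad \mathcal L_{\rm train}=1-\tfrac1d\operatorname{Tr}B(2\theta).\tag{1}$$
For $\lambda>0$ we study
$$q(\lambda)=\tfrac1p\operatorname{Tr}(U+\lambda)^{-1},\qquad M(\lambda)=V^\top(U+\lambda)^{-1}V=\lambda\int_0^\infty e^{-\lambda\theta}B(\theta)\,d\theta .$$
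The first determines the spectrum. The second is the Laplace transform of the trajectory.

**Coefficients.** Let $\bar\sigma(h)=\mathbb E\,\sigma(h+\sqrt\Delta g)$ and $\vartheta(h)=\operatorname{Var}\sigma(h+\sqrt\Delta g)$. For a radius $R\ge0$ define
$$\mu(R)=\mathbb E\bar\sigma(aRg),\qquad \beta(R)=\mathbb E\bar\sigma'(aRg),\qquad v^2(R)=\operatorname{Var}\bar\sigma(aRg)-a^2R^2\beta(R)^2 .$$
Writing $\langle\cdot\rangle$ for the average over radii, let
$$m=\sqrt\Delta\langle\beta\rangle,\qquad b^2=\Delta\langle\beta^2\rangle,\qquad s^2=\langle\mathbb E_g\vartheta(aRg)\rangle-b^2 .$$
In Theorem 1 this average is over the training set. In the later results it is over the limiting law of the radius. The nonlinear part of a feature and its kernel are
$$\sigma_\perp(w,x)=\bar\sigma\Big(\frac{a\,w\cdot x}{\sqrt d}\Big)-\mu(R_x)-\beta(R_x)\frac{a\,w\cdot x}{\sqrt d},\qquad K(x,x')=\mathbb E_w[\sigma_\perp(w,x)\sigma_\perp(w,x')].$$
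Let $K$ also denote the $n\times n$ matrix of this kernel on the training set, and let $D=\operatorname{diag}\beta(R_{x^\nu})$. Finally, for $k>0$,
$$\hat\Sigma(k)=\frac1nXD\Big(I+\frac Kk\Big)^{-1}DX^\top,\qquad J=\begin{pmatrix}aDX^\top/\sqrt n\\ bI_d\end{pmatrix},\qquad S=\frac{JJ^\top}d+\begin{pmatrix}K/n&0\\0&0\end{pmatrix}.$$

**Theorem 1 (arbitrary datasets).** *Fix $c_0\ge1$. Take any dataset with $\operatorname{Tr}\hat\Sigma\le c_0d$, any $p\ge d/c_0$ and any $\lambda\ge1/c_0$. Put*
$$\varepsilon=(1+\|\hat\Sigma\|)/d,\qquad \delta=(1+\psi_p/\lambda)\sqrt\varepsilon .$$
*Let $\hat k$ be the unique positive root of*
$$p-\frac{n(\lambda+s^2)}{k}=\operatorname{Tr}S\Big(S+\frac kn\Big)^{-1},\tag{2}$$
*and let $\bar M=m^2\big(\hat k/\psi_n+b^2+a^2\hat\Sigma(\hat k)\big)^{-1}$. Then for every deterministic $Q$ with $\|Q\|\le1$,*
$$\lambda\,\mathbb E_W\Big|q(\lambda)-\frac1{\gamma\hat k}\Big|+\frac1d\,\mathbb E_W\big|\operatorname{Tr}Q(M(\lambda)-\bar M)\big|\le C\delta,$$
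$$\frac1d\,\mathbb E_W\|M(\lambda)-\bar M\|_F^2\le C\Big(\delta+\frac1{\psi_p}\Big).$$
*The constant $C$ depends only on $t$, $\sigma$ and $c_0$.*

The samples may be dependent, repeated or of very different norms, and their number is unrestricted. When $p\asymp d$, the error $\delta$ vanishes as soon as $\|\hat\Sigma\|=o(d)$.

**Closed equations.** By a *scale mixture* we mean iid data $x=Ry$ with $y=\Sigma_0^{1/2}z$, where:

- $z$ has iid entries of a fixed law with mean zero, variance one and finite fourth moment;
- $\|\Sigma_0\|$ is bounded, $\operatorname{Tr}\Sigma_0/d\to1$, and the spectral law of $\Sigma_0$ tends to $\rho_0$;
- $R\ge0$ has a fixed law and is independent of $z$.

**Theorem 2 (arbitrary tails).** *Consider a scale mixture with any law of $R$, and let $d\to\infty$ at fixed $\psi_n,\psi_p$. For each $\lambda>0$, $q(\lambda)$ converges in probability to $q$, where $(q,r_0,r_1)$ is the unique positive solution of*
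$$r_j=\int\frac{\varsigma^j\,d\rho_0(\varsigma)}{\hat s+\varsigma\hat r}\quad(j=0,1),\qquad \psi_p(s^2+\lambda)+\psi_p\,\mathbb E\frac{v^2(R)}{\Theta(R)}+\frac{1-\psi_p}q-\frac{r_0}{q^2}=0,$$
*with*
$$\hat s=b^2\psi_p+\frac1q,\qquad \hat r=\psi_p\,\mathbb E\frac{a^2\beta(R)^2R^2}{\Theta(R)},\qquad \Theta(R)=1+\gamma\big(a^2\beta(R)^2R^2r_1+v^2(R)\,q\big).$$

For constant $R$ these are the equations of [3, Theorem 3.1], whose variables $z,r,s$ are $-\lambda,R^2r_1,r_0$.

The average over $R$ is needed even for sub-Gaussian data. If $y$ is Gaussian and $R$ is uniform on $\{0,\sqrt2\}$, Lemma 2 shows that the limiting spectrum has an atom of weight at least $1-(1+\psi_n/2)/\psi_p$. For large $\psi_p$, this exceeds the weight $1-(1+\psi_n)/\psi_p$ given in [3].

## 3 Generalization and memorization with heavy-tailed data

**Assumptions.** The data are now iid from a law on $\mathbb R^d$ such that:

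- (i) $\Sigma=\mathbb E[xx^\top]$ satisfies $\|\Sigma\|\le c_0$;
- (ii) $R_x^2$ is uniformly integrable and $R_x$ converges in law to some $R$;
- (iii) $d\chi\to0$, where $\chi=\mathbb E[R_x^2R_{x'}^2\cos^4(x,x')]$ for independent $x,x'$;
- (iv) $\mathbb E\beta(R)\ne0$.

Condition (iii) says that independent samples are nearly orthogonal; for standard Gaussian data, $\chi\asymp d^{-2}$. Conditions (i)–(iii) hold for $x=Ry$ whenever $R$ is independent of $y$, $\mathbb ER^2<\infty$, $|y|^2/d\to1$ in probability, and the one-dimensional marginals of $y$ have uniformly bounded fourth moments (Sect. A.1). The coordinates of $y$ need not be independent. Condition (iv) holds for every nonconstant monotone $\sigma$.

We take limits in the order used in [3]. First $d\to\infty$ at fixed $\psi_n,\psi_p$, and then $\psi_n\to\infty$ with $\gamma$ bounded below. The symbol $o(1)$ means convergence to zero in probability in this double limit. Define
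$$H=b^2I+a^2\,\mathbb E[\beta(R_x)^2xx^\top],\qquad B_*=m^2H^{-1},\qquad \mathcal L_*=1-\tfrac1d\operatorname{Tr}B_* ,$$
and let $k(\lambda)$ be the unique positive root of
$$\gamma-\frac{\lambda+s^2}{k}=\mathbb E\frac{v^2(R)}{v^2(R)+k}.\tag{3}$$

**Theorem 3 (the two timescales).** *Assume (i)–(iv).*

*(a) Spectrum. For continuous $f$ with compact support in $(0,\infty)$,*
$$\tfrac1d\operatorname{Tr}f(U/\psi_p)=\tfrac1d\operatorname{Tr}f(H)+o(1).$$
*For fixed $\gamma$ and $\lambda$, we have $q(\lambda)=1/(\gamma k(\lambda))+o(1)$.*

*(b) Generalization. If $\tau/\psi_n\to0$, then $\mathcal L_{\rm train}$ and $\mathcal L_{\rm test}$ both equal*
$$\mathcal L_*+\tfrac1d\operatorname{Tr}\big(B_*e^{-4\Delta\tau H}\big)+o(1).$$

*(c) Memorization. Let $\tau=u\psi_n/(2\Delta)$ with $u$ fixed and $0<u\le\gamma$. Put*
$$\Phi(u)=\mathbb E\big[\beta(R)^2R^2\min\{1,\,u\,v^2(R)\}\big].$$
*Then*
$$C^{-1}\Phi(u)-o(1)\le\mathcal L_{\rm gen}\le C\,\Phi(u)+o(1),$$
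*and the same bounds hold for $\mathcal L_*-\mathcal L_{\rm train}$. The constant $C$ depends only on $t,\sigma,c_0$ and $m$.*

For constant $R$, the first statement in (a) gives the bulk $\rho_2$ of [3]. The second gives their atom and the bulk $\rho_1$.

**Generalization.** Since $H\succeq b^2I$, both losses relax to $\mathcal L_*$ in a time independent of $n$. They stay there for all $\tau\ll\psi_n$.

**Memorization.** Unless $\beta Rv$ vanishes almost surely, the gap opens at times of order $\psi_n$. The linear law therefore needs only a finite variance of the radius. The contribution of radius $R$ to $\Phi$ saturates at a time of order $\psi_n/v^2(R)$. For $\tanh$, $v$ is bounded and $\Phi$ is linear near zero. For ReLU, $v(R)$ grows linearly, and large samples are overfitted early.

**Corollary (tail exponents).** *Take ReLU features and a scale mixture with $\mathbb P(R>r)\asymp r^{-\alpha}$ as $r\to\infty$. If $\alpha>2$, Theorem 3 applies, and as $u\to0$,*
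$$\Phi(u)\asymp\begin{cases}u,&\alpha>4,\\ u\log(1/u),&\alpha=4,\\ u^{\alpha/2-1},&2<\alpha<4.\end{cases}$$
*If $\alpha\le2$ and $\rho_0(\{0\})=0$, then $\mathcal L_{\rm train}=1-o(1)$ whenever $\tau/\psi_n\to0$.*

In the last case the training loss stays at its initial value until times of order $\psi_n$, so the early learning phase disappears.

**Emergence of a third bulk.** Suppose now that $R$ is constant. To an eigenvalue $\varsigma$ of $\Sigma$ associate
$$\ell=\frac{\Delta}{\Delta+a^2\varsigma},\qquad y_*=\ell\Big(\gamma-\frac1{1-\ell}\Big),\qquad y_\pm=(1\pm\sqrt\gamma)^2,$$
and the measure
$$\nu_\ell(dy)=\frac{\ell\,\big(\gamma(1-\ell)^2-1\big)_+}{1-\ell}\,\delta_{y_*}+\frac{\ell\sqrt{(y_+-y)(y-y_-)}}{2\pi\,(y-y_*)}\mathbf 1_{[y_-,y_+]}\,dy ,$$
with $\nu_1=0$. Let $I_j(\theta)=v^2\int\varphi_\theta(s^2+v^2y)^j\,\nu_\ell(dy)$.

**Theorem 4 (exact curves and width threshold).** *Assume (i)–(iv), with $R$ constant and $v=v(R)>0$. Suppose that the spectral law of $\Sigma$ tends to $\rho_\Sigma$. Fix $\gamma$ and $\theta$, so that $\tau=\theta\gamma\psi_n/(2\Delta)$. Then*
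$$\mathcal L_{\rm train}=\int\big[1-\ell-I_1(2\theta)\big]d\rho_\Sigma+o(1),$$
$$\mathcal L_{\rm test}=\int\Big[1-\ell+\frac{I_1(\theta)^2}{\ell}+(s^2+v^2)I_2(\theta)\Big]d\rho_\Sigma+o(1).$$
*If $\gamma>1$ and $O\subset(0,y_-)$ is an open interval, the number of eigenvalues of $U$ in $s^2+v^2O$ is at least*
$$d\,\Big[\rho_\Sigma\big\{\varsigma:\ \gamma(1-\ell)^2>1,\ y_*\in O\big\}-o(1)\Big].$$

For $\Sigma=I$ the threshold is $p/n>e^{4t}$. Above it, at least $d(1-o(1))$ eigenvalues lie strictly between the atom and $\rho_1$, as many as there are in $\rho_2$. For the values $\gamma=8$ and $t=0.01$ used in [3], we get $y_*\approx0.14$, whereas $\rho_1$ starts at $y_-\approx3.3$.

As $\gamma\to\infty$ at fixed $u=\theta\gamma$, the continuous part of $\nu_\ell$ stops contributing, and the training curve tends to
$$\int(1-\ell)\,e^{-2v^2\ell u}\,d\rho_\Sigma .$$
The relaxation is then slower, by a factor $1/\ell$, than the edge of $\rho_1$ suggests. This agrees with the slow rate found for kernels in [8].

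## 4 Conclusions

The separation of timescales proposed in [3] holds rigorously for random features, and it survives heavy tails of finite variance. For ReLU features, the tails set the exponent with which overfitting starts, and infinite variance removes the generalization window. At large width and concentrated radius, overfitting is governed by $d$ eigenvalues below the memorization bulk of [3].

**Limitations and future works.**

- Our results concern losses at one noise level. They do not show that the sampler copies training points, which overfitting alone does not imply [8].
- We require a Lipschitz activation, which is stronger than the Hermite expansion assumed in [3].
- We exclude directions that carry a fixed fraction of the variance, such as the large class centroids of [7].
- The test loss is computed only for $\psi_n,\psi_p\gg1$. Finite ratios would require a joint estimate of two resolvents.

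---

# Supplementary Material

## A Proofs of the analytical results

### A.1 Notations and elementary bounds

Let $L$ be the Lipschitz constant of $\sigma$. The symbol $\lesssim$ hides constants depending on $t,\sigma,c_0$. We use the Gaussian Poincaré inequality in $L^j$ [20]: for a locally Lipschitz function $f$ of a standard Gaussian vector and $j\ge2$,
$$\|f-\mathbb Ef\|_{L^j}\le C_j\big\||\nabla f|\big\|_{L^j}.\tag{4}$$

The functions $\bar\sigma',\bar\sigma'',\vartheta,\vartheta'$ are bounded. Hence $\mu,\beta,v$ are continuous, with $|\mu|\lesssim1+R$, $|\beta|\le L$ and $v\le LR$. Jensen's inequality and the bound $\vartheta\ge\Delta\bar\sigma'^2$ give $m^2\le b^2$ and $s^2\ge0$.

As a function of $w\cdot x/|x|$, the remainder $\sigma_\perp$ has no Hermite component of degree 0 or 1. Therefore
$$K(x,x)=v^2(R_x),\qquad |K(x,x')|\le L^2R_xR_{x'}\cos^2(x,x'),\qquad \mathbb EK(x,x')^2\lesssim\chi.\tag{5}$$

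For the data $x=Ry$ described in Sect. 3, conditions (i) and (ii) follow from the fourth-moment bound. For (iii), write
$$\chi=(\mathbb ER^2)^2\,\mathbb E\frac{(y\cdot y')^4}{d^2|y|^2|y'|^2}.$$
The event $|y'|^2\ge d/2$ contributes $O(d^{-2})$, because $\mathbb E_{y'}(y\cdot y')^4=O(|y|^4)$. On its complement, bound the fraction by $(y\cdot y')^2/d^2$ and average over $y$. This contributes $O(d^{-1})\,\mathbb P(|y'|^2<d/2)=o(1/d)$.

### A.2 Closed form of the learning dynamics

The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives $VV^\top\preceq U$. With $U^+$ the pseudo-inverse, the map
$$\mathcal F[f]=V^\top U^{+}f(U)V$$
is therefore linear and order preserving, and $\|\mathcal F[f]\|\le\sup|f|$. We have
$$M(\lambda)=\mathcal F\Big[\frac{x}{x+\lambda}\Big],\qquad B(\theta)=\mathcal F[1-e^{-\theta x}],\qquad PP^\top=\mathcal F[x\varphi_\theta^2].$$
In particular $0\preceq M,B\preceq I$, $\|P\|^2\le\theta$ and $PUP^\top\preceq I$.

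By partial fractions, the closed span of the functions $1/(x+\lambda)$, $\lambda>0$, is an algebra. By Stone–Weierstrass it equals $C_0[0,\infty)$. Applying this to $f-f(\infty)$ gives the following fact.

**(SW)** Every $f\in C[0,\infty]$ with $f(0)=0$ is a uniform limit of linear combinations of the functions $x/(x+\lambda)$.

### A.3 Averaging over the noise

Put $h_i=a\,w_i\cdot x/\sqrt d$, $\zeta_i=|w_i|/\sqrt d$ and $F_i(x)=\mathbb E_g\sigma(h_i+\sqrt\Delta\zeta_ig)$. Then
$$|F_i(x)-\bar\sigma(h_i)|\le L|\zeta_i-1|,\qquad \|\zeta_i-1\|_{L^j}\le C_jd^{-1/2}.\tag{6}$$

**Lemma 1.** *Let $\pi$ be a law on $\mathbb R^d$ with $\mathbb E_\pi|x|^2\le c_0d$, and let $p\ge d/c_0$. Define $U,V,m,b,s,\varepsilon$ with $\pi$ in place of the training set. Then*
$$U=\mathbb E_\pi[FF^\top]+b^2\frac{WW^\top}d+s^2I+\mathcal E,$$
*with $\mathbb E\|\mathcal E\|_F^2\lesssim p^2\varepsilon/d$. Moreover $\mathbb E\|V-mW/\sqrt d\|_F^2\lesssim p\varepsilon$.*

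*Proof.* Let $\kappa_{il}(x)$ be the $l$-th orthonormal Hermite coefficient of $g\mapsto\sigma(h_i+\sqrt\Delta\zeta_ig)$. Mehler's formula gives
$$U_{ij}=\sum_{l\ge0}\cos^l(w_i,w_j)\,\mathbb E_\pi[\kappa_{il}\kappa_{jl}].$$
Here $\kappa_{i0}=F_i$ and $\sum_{l\ge1}\kappa_{il}^2\le L^2\zeta_i^2$. Also $\kappa_{i1}=\sqrt\Delta\,\zeta_ie_i$, where $e_i=\mathbb E_g\sigma'(h_i+\sqrt\Delta\zeta_ig)$. The total variation distance between $\mathcal N(0,\zeta^2)$ and $\mathcal N(0,1)$ is $O(|\zeta-1|)$, so $|e_i-\bar\sigma'(h_i)|\lesssim|\zeta_i-1|$.

For $i\ne j$, consider the three averages
$$\mathbb E_\pi\bar\sigma'(h_i),\qquad \mathbb E_\pi[\bar\sigma'(h_i)\bar\sigma'(h_j)],\qquad \mathbb E_\pi\vartheta(h_i).$$
Their means are $m/\sqrt\Delta$, $b^2/\Delta$ and $b^2+s^2$. Since $\mathbb E_\pi|w\cdot x|/\sqrt d\le\sqrt\varepsilon|w|$, each is $O(\sqrt\varepsilon)$-Lipschitz in $W$. By (4), each is within $O(\sqrt\varepsilon)$ of its mean in $L^4$.

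Off the diagonal, the term $l=1$ is $\Delta(w_i\cdot w_j/d)\,\mathbb E_\pi[e_ie_j]$. It thus differs from $b^2w_i\cdot w_j/d$ by $O(\sqrt{\varepsilon/d})$ in $L^2$. The terms $l\ge2$ sum to at most $L^2\zeta_i\zeta_j\cos^2(w_i,w_j)$ in absolute value, which is $O(1/d)$ in $L^2$. Hence $\mathbb E\mathcal E_{ij}^2\lesssim\varepsilon/d$.

On the diagonal, $(\sum_{l\ge1}\kappa_{il}^2)^{1/2}$ is a standard deviation, and it differs from $\vartheta(h_i)^{1/2}$ by at most $L|\zeta_i-1|$. Hence $\mathbb E\mathcal E_{ii}^2\lesssim\varepsilon$. Summing over the entries proves the first claim.

By Gaussian integration by parts, row $i$ of $V$ is $\sqrt\Delta\,\mathbb E_\pi[e_i]\,w_i/\sqrt d$. This gives the second claim. ∎

For the training set, define
$$z(w)=\Big(\big(n^{-1/2}[\bar\sigma(a\,w\cdot x^\nu/\sqrt d)-\mu(R_{x^\nu})]\big)_{\nu\le n},\ \frac{bw}{\sqrt d}\Big)\in\mathbb R^{n+d}.$$
Let $Z$ have columns $z_i=z(w_i)$, and put
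$$U^\circ=Z^\top Z+s^2I,\qquad V^\circ=mW/\sqrt d .$$
Define $q^\circ$ and $M^\circ$ from these two matrices.

**Lemma 2.** *Under the hypotheses of Theorem 1,*
$$\lambda^2\,\mathbb E|q-q^\circ|^2+d^{-1}\mathbb E\|M-M^\circ\|_F^2\lesssim\delta^2 .$$

*Proof.* Let $\mathsf F_1,\mathsf F_2\in\mathbb R^{p\times n}$ have entries $F_i(x^\nu)/\sqrt n$ and $\bar\sigma(a\,w_i\cdot x^\nu/\sqrt d)/\sqrt n$. Set
$$U_j=\mathsf F_j\mathsf F_j^\top+b^2WW^\top/d+s^2I,\qquad G_j=(U_j+\lambda)^{-1},\qquad G=(U+\lambda)^{-1}.$$
Since $m^2\le b^2$, the matrices $G^{1/2}V$, $G_j^{1/2}V^\circ$ and $G_j^{1/2}\mathsf F_j$ have norm at most 1. We use the identities
$$G-G_1=-G\mathcal EG_1,$$
$$M-V^{\circ\top}G_1V^\circ=V^\top G(V-V^\circ)+V^\top(G-G_1)V^\circ+(V-V^\circ)^\top G_1V^\circ,$$
$$G_2-G_1=G_1\big[\mathsf F_1(\mathsf F_1-\mathsf F_2)^\top+(\mathsf F_1-\mathsf F_2)\mathsf F_2^\top\big]G_2 .$$
Also, $U_2-U^\circ$ has rank at most 2. It follows that both $\|M-M^\circ\|_F$ and $\lambda\|G-(U^\circ+\lambda)^{-1}\|_F$ are at most
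$$\frac{\|\mathcal E\|_F}\lambda+\frac{2\|V-V^\circ\|_F+2\|\mathsf F_1-\mathsf F_2\|_F}{\sqrt\lambda}+\sqrt2 .$$
By Lemma 1, (6) and $d\varepsilon\ge1$, this has second moment $O(d\delta^2)$. For $q$, use $|\operatorname{Tr}(\cdot)|\le\sqrt p\,\|\cdot\|_F$ and $p\ge d/c_0$. ∎

### A.4 Proof of Theorem 1

The vector $z(w)$ is centered, has covariance $S$, and is $O(\sqrt\varepsilon)$-Lipschitz in $w$. We have $\operatorname{Tr}S\lesssim1$ and $\varepsilon\lesssim1$. By (4), $\|S\|\lesssim\varepsilon$ and $\mathbb E|z|^8\lesssim1$. Let $Y=(0,I_d)^\top\in\mathbb R^{(n+d)\times d}$.

**Lemma 3.** *Let $\Lambda$ be deterministic with $\lambda I\preceq\Lambda\preceq2\lambda I$, and put*
$$\mathcal G=(ZZ^\top+\Lambda)^{-1},\qquad \bar{\mathcal G}(\omega)=\Big(\Lambda+\frac{pS}{1+\omega}\Big)^{-1}.$$
*The equation $\omega=\operatorname{Tr}S\bar{\mathcal G}(\omega)$ has a unique root $\omega_\Lambda\ge0$. For deterministic $Q$ with $\|Q\|\le1$,*
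$$\frac\lambda d\,\mathbb E\big|\operatorname{Tr}QY^\top(\mathcal G-\bar{\mathcal G}(\omega_\Lambda))Y\big|\lesssim\delta.\tag{7}$$
*If $\Lambda=\lambda I$, then also*
$$\mathbb E\Big|\frac1p\operatorname{Tr}ZZ^\top\mathcal G-\frac{\omega_\Lambda}{1+\omega_\Lambda}\Big|\lesssim\delta,\qquad \frac{\lambda^2}d\,\mathbb E\|Y^\top(\mathcal G-\bar{\mathcal G}(\omega_\Lambda))Y\|_F^2\lesssim\delta+\frac dp.\tag{8}$$

*Proof.* **Stability.** The function
$$\frac{\omega-\operatorname{Tr}S\bar{\mathcal G}(\omega)}{1+\omega}=\frac\omega{1+\omega}-\operatorname{Tr}S\big((1+\omega)\Lambda+pS\big)^{-1}$$
is $\omega/(1+\omega)$ plus a nondecreasing function. It is nonpositive at 0 and tends to 1 at infinity. So the root is unique, $\omega_\Lambda\le\operatorname{Tr}S/\lambda\lesssim1$, and for $0\le\omega\lesssim1$,
$$|\omega-\omega_\Lambda|\lesssim|\omega-\operatorname{Tr}S\bar{\mathcal G}(\omega)|,\qquad \lambda\|\bar{\mathcal G}(\omega)-\bar{\mathcal G}(\omega_\Lambda)\|\le3|\omega-\omega_\Lambda|.\tag{9}$$
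The second bound uses the resolvent identity and the fact that $p\bar{\mathcal G}S/(1+\omega)=I-\bar{\mathcal G}\Lambda$ has norm at most 3.

**Removing one neuron.** Let $\mathcal G_1$ be $\mathcal G$ with $z_1$ removed. Put $\hat\omega=z_1^\top\mathcal G_1z_1$, $\omega=\mathbb E\hat\omega\lesssim1$ and $\bar{\mathcal G}=\bar{\mathcal G}(\omega)$. Since $\sum_{i\ge2}(z_i^\top\mathcal G_1z_1)^2\le\hat\omega$, we have
$$|\nabla_W\hat\omega|^2\lesssim\varepsilon\,|\mathcal G_1z_1|^2(1+\hat\omega).$$
By (4), $\|\hat\omega-\omega\|_{L^4}\lesssim\sqrt\varepsilon$. The Sherman–Morrison formula gives
$$\mathcal Gz_1=\frac{\mathcal G_1z_1}{1+\hat\omega},\qquad 0\preceq\mathbb E(\mathcal G_1-\mathcal G)\preceq\mathbb E[\mathcal G_1S\mathcal G_1]\preceq\frac{C\varepsilon}{\lambda^2}I .$$
Insert the first identity in $\bar{\mathcal G}-\mathcal G=\bar{\mathcal G}(ZZ^\top-pS/(1+\omega))\mathcal G$. By exchangeability and the independence of $z_1$ and $\mathcal G_1$,
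$$\bar{\mathcal G}-\mathbb E\mathcal G=\frac p{1+\omega}\mathbb E\big[(\omega-\hat\omega)\,\bar{\mathcal G}z_1z_1^\top\mathcal G\big]+(I-\bar{\mathcal G}\Lambda)\,\mathbb E(\mathcal G_1-\mathcal G).$$
For deterministic matrices $Y_1,Y_2$ of the same shape,
$$p\,\mathbb E|Y_2^\top\mathcal Gz_1|^2=\mathbb E\|Y_2^\top\mathcal GZ\|_F^2\le\frac{\|Y_2\|_F^2}\lambda,\qquad p\,\mathbb E|Y_1^\top\bar{\mathcal G}z_1|^2\lesssim\frac{\|Y_1\|_F^2}\lambda .$$
By (4), the $L^4$ norm of $|Y_1^\top\bar{\mathcal G}z_1|$ exceeds its $L^2$ norm by at most $C\sqrt\varepsilon\|\bar{\mathcal G}Y_1\|$. Hölder's inequality with exponents $4,4,2$ now yields
$$|\operatorname{Tr}Y_1^\top(\bar{\mathcal G}-\mathbb E\mathcal G)Y_2|\lesssim\sqrt\varepsilon\,\frac{\|Y_2\|_F}{\sqrt\lambda}\Big(\frac{\|Y_1\|_F}{\sqrt\lambda}+\sqrt{p\varepsilon}\,\|\bar{\mathcal G}Y_1\|\Big)+\frac{\varepsilon\|Y_1\|_F\|Y_2\|_F}{\lambda^2}.\tag{10}$$

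First take $Y_1=Y_2=S^{1/2}$, for which $\|\bar{\mathcal G}S^{1/2}\|^2\lesssim1/(p\lambda)$. Since $\omega=\operatorname{Tr}S\,\mathbb E\mathcal G_1$, we get $|\omega-\operatorname{Tr}S\bar{\mathcal G}|\lesssim\sqrt\varepsilon$. By (9), $|\omega-\omega_\Lambda|\lesssim\sqrt\varepsilon$.

Next take $Y_1=YQ^\top$ and $Y_2=Y$. Then (9) and (10) give (7) with $\mathbb E\mathcal G$ in place of $\mathcal G$. Moreover,
$$\frac1p\,\mathbb E\operatorname{Tr}ZZ^\top\mathcal G=\mathbb E\frac{\hat\omega}{1+\hat\omega}=\frac{\omega_\Lambda}{1+\omega_\Lambda}+O(\sqrt\varepsilon).$$

**Fluctuations of traces.** For deterministic $Q'$ with $\|Q'\|\le1$,
$$|\nabla_W\,\lambda\operatorname{Tr}Q'\mathcal G|^2\lesssim\varepsilon\lambda^2\|\mathcal G(Q'+Q'^\top)\mathcal GZ\|_F^2\lesssim\varepsilon\min(\operatorname{rank}Q',p).$$
Apply (4) with $Q'=YQY^\top$ and with $Q'=I$. This proves (7) and the first bound in (8).

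**Fluctuations of the block.** Take $\Lambda=\lambda I$. Put
$$\Gamma=\lambda Y^\top\mathcal GY,\qquad \bar\Gamma=\lambda Y^\top\bar{\mathcal G}(\omega_\Lambda)Y,\qquad f(x)=\frac x{1+x}.$$
Both matrices have spectrum in $[0,1]$, where $f''\le-1/4$. Apply Taylor's inequality to each pair of their eigenvalues and sum with the squared eigenvector overlaps as weights. This gives Klein's inequality,
$$\tfrac18\|\Gamma-\bar\Gamma\|_F^2\le\operatorname{Tr}f(\bar\Gamma)-\operatorname{Tr}f(\Gamma)+\operatorname{Tr}f'(\bar\Gamma)(\Gamma-\bar\Gamma).$$
The last term has expectation $O(d\delta)$ by (7).

For the other two terms, let $\Lambda'=\lambda(I+YY^\top)$. By Woodbury's identity, replacing $\Lambda$ with $\Lambda'$ at fixed $\omega=\omega_\Lambda$ turns $\Gamma$ into $f(\Gamma)$ and $\bar\Gamma$ into $f(\bar\Gamma)$. The replacement lowers $S^{1/2}\bar{\mathcal G}S^{1/2}$ by a positive semidefinite matrix of rank at most $d$ and norm at most $(1+\omega_\Lambda)/p$. By (9), $|\omega_{\Lambda'}-\omega_\Lambda|\lesssim d/p$. Thus (7) and (9), applied to $\Lambda'$, give
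$$\mathbb E|\operatorname{Tr}f(\Gamma)-\operatorname{Tr}f(\bar\Gamma)|\lesssim d\,(\delta+d/p).\qquad∎$$

*Proof of Theorem 1.* The left side of (2) increases strictly from $-\infty$ to $p$. The right side is bounded, nonincreasing and tends to 0. So the root is unique.

Apply Lemma 3 with $\Lambda=\lambda'I$, where $\lambda'=\lambda+s^2$. The substitution $k=\lambda'(1+\omega)/\gamma$ turns its fixed-point equation into (2). Since $\lambda'q^\circ=1-p^{-1}\operatorname{Tr}ZZ^\top\mathcal G$, the estimate for $q$ follows from (8) and Lemma 2.

If $b=0$, then $M^\circ=\bar M=0$. Otherwise $V^\circ=(m/b)Z^\top Y$, so
$$M^\circ=\frac{m^2}{b^2}\big(I-\lambda'Y^\top\mathcal GY\big).$$
Woodbury's identity, applied to the term $JJ^\top/d$ of $S$, gives
$$\lambda'Y^\top\bar{\mathcal G}(\omega_\Lambda)Y=\frac{\hat k}nY^\top\Big(S+\frac{\hat k}n\Big)^{-1}Y=I-b^2G(\hat k),$$
where $G(k)=(k/\psi_n+b^2+a^2\hat\Sigma(k))^{-1}$. Lemmas 2 and 3 now give both estimates for $M$. ∎

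The same decomposition gives $\det(I+nS/k)=\det(I+K/k)\det(\psi_nG(k)^{-1}/k)$. Applying $-k\,\partial_k$ to the logarithm yields an identity used below:
$$\operatorname{Tr}S\Big(S+\frac kn\Big)^{-1}=\operatorname{Tr}K(K+k)^{-1}+d-\operatorname{Tr}G(k)\Big(\frac k{\psi_n}+a^2k\,\partial_k\hat\Sigma(k)\Big).\tag{11}$$

### A.5 Proof of Theorem 2

We use the limit theorem for separable covariance matrices [21, 22]. Let $T_\nu$ be iid copies of a bounded $T\ge0$, independent of the $y_\nu$. For $c>0$ put $G=(c+n^{-1}\sum_\nu T_\nu y_\nu y_\nu^\top)^{-1}$. Then, in probability,
$$\frac1d\operatorname{Tr}G\to\int\frac{d\rho_0}{c+\varsigma\hat e},\qquad\text{where}\quad e=\int\frac{\varsigma\,d\rho_0}{c+\varsigma\hat e},\quad \hat e=\mathbb E\frac T{1+Te/\psi_n}.\tag{12}$$
For any law of $T$, bounded or not, this system has exactly one solution $e>0$. Indeed it reads
$$1=\int\frac{\varsigma\,d\rho_0}{ce+\varsigma\,\mathbb E[Te/(1+Te/\psi_n)]},\tag{13}$$
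and the right side decreases strictly from $\infty$ to 0.

For $k>0$, take $c=k/\psi_n+b^2$ and $T=a^2\beta^2R^2k/(k+v^2)$, and define
$$N(k)=1-\frac k{\psi_n}\int\frac{d\rho_0}{c+\varsigma\hat e}+\psi_n\,\mathbb E\frac{v^2}{(k+v^2)(1+Te/\psi_n)} .$$
Substitute $q=1/(\gamma k)$, $r_1=e/\psi_p$ and $\hat r=\psi_p\hat e$. Then $\hat s=\psi_pc$ and $(k+v^2)(1+Te/\psi_n)=k\Theta$. Hence $N=1-r_0/q+\psi_pq\,\mathbb E[v^2/\Theta]$, and the system of Theorem 2 is equivalent to
$$\psi_p-\psi_n(\lambda+s^2)/k=N(k).\tag{14}$$

**Bounded $R$.** Here $\operatorname{Tr}\hat\Sigma/d\to\mathbb ER^2$ and $\mathbb E\|\hat\Sigma\|_F^2=O(d)$. Theorem 1 therefore applies with $\delta\to0$ in probability.

Modify $S$ in three ways: drop the off-diagonal part of $K$, evaluate $\beta$ and $v$ at $R_\nu$ instead of $R_{x^\nu}$, and replace $b$ by its limit. By (5), the first change has nuclear norm $O_{\mathbb P}(\sqrt{n\chi})\to0$. The other two also vanish in nuclear norm, because $R_{x^\nu}-R_\nu\to0$ in $L^2$. Hence $\operatorname{Tr}S(S+k/n)^{-1}$ changes by $o(d)$.

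For the modified matrix, (11) and Sherman–Morrison express this trace as
$$d-\frac k{\psi_n}\operatorname{Tr}G+\sum_\nu\frac{v^2(R_\nu)}{k+v^2(R_\nu)}\cdot\frac1{1+T_\nu y_\nu^\top G_\nu y_\nu/n},$$
where $G_\nu$ omits sample $\nu$. The quadratic form $y_\nu^\top G_\nu y_\nu/d$ has conditional variance $O(1/d)$. Its conditional mean is within $O(1/d)$ of $e_d=\operatorname{Tr}\Sigma_0G/d$. Expanding $\operatorname{Tr}GG^{-1}=d$ therefore gives
$$1-\frac cd\operatorname{Tr}G=\mathbb E_T\frac{Te_d}{1+Te_d/\psi_n}+o(1).$$
By (12), the left side tends to $e\hat e$. Strict monotonicity then forces $e_d\to e$, unless $T=0$ almost surely, in which case $e$ plays no role. Thus $d^{-1}\operatorname{Tr}S(S+k/n)^{-1}\to N(k)$.

These functions of $k$ are nonincreasing and $(1+\psi_n)$-Lipschitz in $\log k$, and so is $N$. For any law of $R$, the bound $e\le1/c$ gives
$$N(k)\le\mathbb E\min\Big(\psi_n,\frac{L^2R^2}c\Big)+\frac{b^2}c+\psi_n\,\mathbb E\frac{v^2}{k+v^2},$$
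which tends to 0 as $k\to\infty$. Hence (14) has a unique root, and $\hat k$ converges to it. Theorem 1 concludes this case.

**General $R$.** Replace $R$ by $\min(R,R_0)$ and let $\eta=\mathbb P(R>R_0)$. Each sample contributes to $nU$ a rank-one matrix plus a covariance matrix of trace at most $L^2\|W\|_F^2/d$. With probability tending to one, the replacement thus changes $U$ by a matrix of rank $O(\eta n)$ plus one of nuclear norm $O(\eta p)$. So $q(\lambda)$ changes by $O(\eta)$, uniformly in $R_0$.

As $R_0\to\infty$, bounded convergence and strict monotonicity in (13) show that $b,s,e$ and $N(k)$ converge to their untruncated values. The limit $N$ is again continuous and nonincreasing. Therefore (14) has a unique root, which is the limit of the truncated roots. ∎

### A.6 The test loss

From now on assume (i)–(iv). We first note what happens as $d\to\infty$ at fixed $\psi_n,\psi_p$. By the law of large numbers, the empirical values of $m,b,s$ and $\operatorname{Tr}\hat\Sigma/d$ converge to their limits.

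Call a sample *light* if $R_x\le R_0$, and *heavy* otherwise. For any weight $0\le T(x)\le1$,
$$\mathbb E\Big\|\frac1n\sum_{\rm light}T(x^\nu)x^\nu x^{\nu\top}-\mathbb E[Txx^\top\mathbf 1_{\rm light}]\Big\|_F^2\le\frac{R_0^4\,d}{\psi_n},\qquad \mathbb E\,\frac1n\sum_{\rm heavy}|x^\nu|^2\le\eta(R_0)\,d,\tag{15}$$
where $\eta(R_0)\to0$ uniformly in $d$, by (ii). Taking $T=1$ shows that $\varepsilon\to0$ in probability.

**Lemma 4.** *At fixed $\psi_n,\psi_p,\theta$, as $d\to\infty$,*
$$\mathcal L_{\rm test}=\mathcal L_*+\frac{\operatorname{Tr}(B-B_*)H(B-B_*)}{m^2d}+\big(s^2+\mathbb Ev^2(R)\big)\frac{\|P\|_F^2}d+o_{\mathbb P}(1).$$

*Proof.* All orders in this proof are in probability. Let $\tilde U,\tilde V$ be the population versions of $U,V$. Then
$$\mathcal L_{\rm test}=1-\tfrac2d\operatorname{Tr}P\tilde V+\tfrac1d\operatorname{Tr}P\tilde UP^\top .$$
Since $\|P\|^2\le\theta$, every matrix $\mathcal E$ satisfies $|\operatorname{Tr}P\mathcal EP^\top|\le\theta\sqrt d\,\|\mathcal E\|_F$. Put $\Xi=PW/\sqrt d$, which has norm $O(1)$. Apply Lemma 1 to the empirical and population laws, and use (6). This gives $\|\Xi-B/m\|_F=o(\sqrt d)$, $\operatorname{Tr}P\tilde V=\operatorname{Tr}B+o(d)$ and
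$$\operatorname{Tr}P\tilde UP^\top=\mathbb E_x\big|\mu P\mathbf 1+a\beta\,\Xi x+P\sigma_\perp\big|^2+b^2\|\Xi\|_F^2+s^2\|P\|_F^2+o(d).$$
Here $\sigma_\perp=(\sigma_\perp(w_i,x))_{i\le p}$, and $\mu,\beta$ are evaluated at $R_x$.

*Nonlinear term.* By (5), the off-diagonal entries of $\mathbb E_x[\sigma_\perp\sigma_\perp^\top]$ have second moment $\mathbb EK(x,x')^2\lesssim\chi$. A diagonal entry has mean $\mathbb Ev^2(R_x)$. Its square root is $O(d^{-1/2})$-Lipschitz in $w_i$, so its variance is $O(1/d)$. The matrix is therefore within $o(\sqrt d)$ of $\mathbb Ev^2(R)\,I$ in Frobenius norm, and
$$\mathbb E_x|P\sigma_\perp|^2=\mathbb Ev^2(R)\,\|P\|_F^2+o(d).$$

*Cross term.* Let $\Psi=\mathbb E_x[a\beta\,x\sigma_\perp^\top]$. By (5) and Cauchy–Schwarz,
$$\mathbb E\|\Psi\|_F^2\lesssim pd\,\mathbb E\big[R_x^2R_{x'}^2|\cos(x,x')|^3\big]\le p\sqrt{\chi\operatorname{Tr}\Sigma^2}=o(d).$$
The cross term $2\operatorname{Tr}\Xi\Psi P^\top$ is thus $o(d)$.

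*Constant term.* Let $\hat\mu^2=n^{-1}\sum_\nu\mu(R_{x^\nu})^2$. Since $|P\mathbf 1|^2\le\theta p$, we have $\mathbb E_x\mu^2\,|P\mathbf 1|^2=\hat\mu^2|P\mathbf 1|^2+o(d)$. If $\hat\mu>0$, put
$$\mathbf h=\frac1{n\hat\mu}\sum_\nu\mu(R_{x^\nu})F(x^\nu).$$
Bessel's inequality gives $\mathbf h\mathbf h^\top\preceq U$, so $|P\mathbf h|\le1$. By (4) and (6), $\mathbb E_W|\mathbf h-\hat\mu\mathbf 1|^2\lesssim p\varepsilon$. Therefore
$$\hat\mu|P\mathbf 1|\le1+\sqrt\theta\,|\mathbf h-\hat\mu\mathbf 1|=o(\sqrt d).$$
The constant term is negligible, and so are its cross terms, by Cauchy–Schwarz.

The linear terms add up to $\operatorname{Tr}\Xi H\Xi^\top=m^{-2}\operatorname{Tr}BHB+o(d)$. Completing the square gives the claim. ∎

### A.7 Proof of Theorem 3 and its corollary

For $d\times d$ matrices, write $M\simeq M'$ if $d^{-1}\|M-M'\|_F^2=o(1)$ in the double limit. Let
$$\Sigma(k)=\mathbb E\Big[\beta(R_x)^2\frac k{k+v^2(R_x)}\,xx^\top\Big],$$
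so that $H=b^2+a^2\Sigma(\infty)$.

**Lemma 5.** *Let $\lambda$ be bounded below, possibly depending on $\psi_n,\psi_p$, and let $k=k(\lambda)$. Then $\lambda\le\gamma k\le\lambda+C$ and*
$$\hat k/k=1+o(1),\qquad \tfrac1d\|\hat\Sigma(\hat k)-\Sigma(k)\|_1=o(1),\qquad M(\lambda)\simeq m^2\Big(\frac k{\psi_n}+b^2+a^2\Sigma(k)\Big)^{-1}.$$
*In particular, if $\lambda/\gamma\to\infty$, then*
$$M(\lambda)\simeq m^2(\lambda/\psi_p+H)^{-1}.\tag{16}$$

*Proof.* The bounds on $\gamma k$ follow from (3). The same bounds on $\gamma\hat k$ follow from (2) and $\operatorname{Tr}S\lesssim1$.

By (5) and (iii), $\|K-\operatorname{diag}K\|_F=o_{\mathbb P}(\sqrt d)$ as $d\to\infty$. The rank-$d$ term of $S$ changes the right side of (2) by at most $d$. So, as $d\to\infty$, $\hat k$ solves (3) up to an error of at most $1/\psi_n+o_{\mathbb P}(1)$. By monotonicity, the same bound holds for $(\lambda+s^2)|1/k-1/\hat k|$. Since $(\lambda+s^2)/k\gtrsim\gamma$, we get
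$$k/\hat k=1+O(1/\psi_p)+o_{\mathbb P}(1).$$

Replacing $\hat k$ by $k$ changes $(I+K/\hat k)^{-1}$ by $o(1)$ in operator norm. It therefore changes $\hat\Sigma(\hat k)$ by $o(d)$ in nuclear norm.

Replacing $K$ by its diagonal changes $(I+K/k)^{-1}$ by a matrix $\mathcal D$ with $\|\mathcal D\|\le1$ and $\|\mathcal D\|_F=o_{\mathbb P}(\sqrt d)$. Split $XD/\sqrt n$ into its light columns $X_1$ and heavy columns $X_2$. By Hölder's inequality for Schatten norms and (15),
$$\|X_1\mathcal DX_1^\top\|_1\le\|\mathcal D\|_F\|X_1X_1^\top\|_F=o_{\mathbb P}(d).$$
The terms involving $X_2$ have expected nuclear norm $O(\sqrt{\eta(R_0)}\,d)$.

Once $K$ is diagonal, (15) bounds the expected nuclear distance to $\Sigma(k)$ by $Cd\,(R_0^2/\sqrt{\psi_n}+\eta(R_0))$. Letting $R_0\to\infty$ last proves the second claim.

The third claim follows from Theorem 1, because inversion is Lipschitz in nuclear norm on matrices bounded below by $b^2/2$, and the inverses have bounded norm. If $\lambda/\gamma\to\infty$, then $k\to\infty$, $\gamma k/\lambda\to1$ and $\|\Sigma(k)-\Sigma(\infty)\|_1=o(d)$. This gives (16). ∎

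**Part (a).** The statement about $q$ follows from Theorem 1 and Lemma 5.

For the fast bulk, fix $\lambda_0>0$ and take $\lambda=\lambda_0\psi_p$, so that $\hat k=\lambda_0\psi_n(1+o(1))$. Because $d\to\infty$ first, Theorem 1 and (2) give
$$\tfrac1d\operatorname{Tr}U(U+\lambda)^{-1}=\psi_p(1-\lambda q)=\frac{\psi_ns^2}{\hat k}+\frac1d\operatorname{Tr}S\Big(S+\frac{\hat k}n\Big)^{-1}+o(1).$$
Now use (11). Its first term satisfies $d^{-1}\operatorname{Tr}K(K+\hat k)^{-1}=\mathbb Ev^2/\lambda_0+o(1)$. For its last term,
$$0\preceq k\,\partial_k\hat\Sigma(k)\preceq\hat\Sigma(\infty)-\hat\Sigma(k).$$
At $k=\hat k$ the right side has trace $o(d)$, by Lemma 5 and (15). Hence
$$\tfrac1d\operatorname{Tr}U(U+\lambda_0\psi_p)^{-1}=\frac{s^2+\mathbb Ev^2}{\lambda_0}+\tfrac1d\operatorname{Tr}H(H+\lambda_0)^{-1}+o(1).$$
The left side is the integral of $1/(x+\lambda_0)$ against $d^{-1}\sum_ix_i\delta_{x_i}$, where the $x_i$ are the eigenvalues of $U/\psi_p$. This measure has mass $\operatorname{Tr}U/p$, whose expectation is bounded. The right side is the integral against the corresponding measure for $H$, plus an atom at zero. Approximating $f(x)/x$ uniformly by combinations of the functions $1/(x+\lambda_0)$ proves the claim.

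**Part (b).** For each fixed $\lambda_0$, the value $\lambda=\lambda_0/\theta$ satisfies $\lambda/\gamma\to\infty$. Apply (SW) to $1-e^{-x}$, rescale by $\theta$, and use (16). This gives
$$B(\theta)\simeq B_*(I-e^{-\theta\psi_pH}),$$
and likewise at $2\theta$. Also $\|P\|_F^2/d\le\theta\to0$. Equation (1) and Lemma 4 give the two losses.

**Part (c).** Here $\theta=u/\gamma\le1$. Put $\lambda=1/\theta$ and $\lambda_1=\gamma\sqrt{\psi_n}$. Eventually $\lambda_1\ge2\lambda$, and $M(\lambda_1)\simeq B_*$ by (16). Let
$$f_0(x)=\frac x{x+\lambda}-\frac x{x+\lambda_1}\ \ge\ \frac12\cdot\frac x{x+\lambda}\cdot\frac{\lambda_1}{x+\lambda_1}.$$
From $y/(1+y)\le1-e^{-y}\le2y/(1+y)$ we obtain
$$f_0\le1-e^{-\theta x}-\frac x{x+\lambda_1}\le1-e^{-2\theta x}-\frac x{x+\lambda_1}\le\frac{\lambda_1(1-e^{-2\theta x})}{x+\lambda_1}\le8f_0 .$$
Treating $x\le\lambda_1$ and $x>\lambda_1$ separately also gives $x\varphi_\theta(x)^2\le8\theta f_0+1/\lambda_1$.

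Apply $\mathcal F$ to these inequalities, and set $\Pi=d^{-1}\operatorname{Tr}(M(\lambda)-M(\lambda_1))$. Since $0\preceq B-M(\lambda_1)\preceq I$, we find, up to $o(1)$,
$$\Pi\le\mathcal L_*-\mathcal L_{\rm train}\le8\Pi,\qquad \tfrac1d\|B-B_*\|_F^2\le8\Pi,\qquad \tfrac1d\|P\|_F^2\le8\Pi .$$
Lemma 4 then gives $0\le\mathcal L_{\rm test}-\mathcal L_*\le C\Pi$, up to $o(1)$.

It remains to estimate $\Pi$. By Lemma 5, $1/u\le k\le C/u$ and
$$\Pi=\frac{m^2}d\operatorname{Tr}\big(H_k^{-1}-H^{-1}\big)+o(1),\qquad H_k=b^2+a^2\Sigma(k).$$
We have $m^2I\preceq H_k\preceq H\preceq CI$. Integrate the derivative of the trace of the inverse along the segment from $H_k$ to $H$. This shows that the main term is comparable to
$$\tfrac1d\operatorname{Tr}(H-H_k)=a^2\,\mathbb E\frac{\beta^2R^2v^2}{v^2+k}+o(1).$$
The last expectation is comparable to $\Phi(u)$. ∎

*Proof of the Corollary.* For ReLU, $\beta=1/2$ and $\bar\sigma-\sigma$ is bounded. Hence
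$$v(R)=aR\sqrt{\tfrac14-\tfrac1{2\pi}}+O(1).$$
Together with $v\le R$, this gives $\Phi(u)\asymp\mathbb E\min(R^2,uR^4)$ for small $u$. Integrating the tail gives the three cases with $\alpha>2$.

Let $\alpha\le2$ and $\lambda=1/(2\theta)$, so that $\lambda/\gamma\to\infty$. By (1), $0\le1-\mathcal L_{\rm train}\le2\operatorname{Tr}M(\lambda)/d$. Viewing the loss as a function of a free matrix $P$,
$$1-\tfrac1d\operatorname{Tr}M(\lambda)=\min_P\Big\{\mathcal L_{\rm train}(P)+\frac\lambda d\|P\|_F^2\Big\}.$$
Let $\eta=\mathbb P(R>R_0)$. Keep only the first $n'=\lfloor(1-2\eta)n\rfloor$ samples with $R\le R_0$, which exist with probability tending to one. Each sample has nonnegative loss, so the minimum is at least $(n'/n)(1-\operatorname{Tr}M'(\lambda)/d)$, where $M'$ is built from the retained samples.

The retained samples satisfy (i)–(iv), with $m^2=b^2=\Delta/4$. Thus (16) gives
$$\tfrac1d\operatorname{Tr}M(\lambda)\le2\eta+\int\frac{\Delta\,d\rho_0(\varsigma)}{\Delta+a^2\varsigma\,\mathbb E[R^2\mid R\le R_0]}+o(1).$$
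Since $\mathbb ER^2=\infty$ and $\rho_0(\{0\})=0$, both terms vanish as $R_0\to\infty$. ∎

### A.8 Proof of Theorem 4

Because $R$ is constant, (ii) implies that $\Sigma(k)$ is within $o(d)$ of $\beta^2k\Sigma/(k+v^2)$ in nuclear norm. Also $m^2=b^2=\Delta\beta^2$. Regard $\ell$ as a function of $\Sigma$, and put $c=1-\ell$ and $j=1+k/v^2$. For fixed $\lambda$, Lemma 5 gives
$$M(\lambda)\simeq\ell+\frac{\ell c}{j-c},\qquad B_*\simeq\ell,\qquad H/m^2\simeq\ell^{-1}.\tag{17}$$
With $\tilde\lambda=(\lambda+s^2)/v^2$, equation (3) becomes
$$-\tilde\lambda=\gamma+1-\gamma j-1/j,\qquad j>1,\quad\gamma j>1 .$$
Similarly, $y_*=\gamma+1-\gamma c-1/c\le y_-$, with equality only if $\gamma c^2=1$.

**Inverting the transform.** We claim that
$$\int\frac{\nu_\ell(dy)}{y+\tilde\lambda}=\frac{\ell c}{j-c}.\tag{18}$$
This is trivial for $\ell=1$, so let $\ell<1$. The semicircle law on $[y_-,y_+]$ has density $\sqrt{(y_+-y)(y-y_-)}/(2\pi\gamma)$. For $w>0$, its Stieltjes transform at the point $\gamma+1-\gamma w-1/w$ equals $\min(w,1/(\gamma w))$. By partial fractions, the continuous part of $\nu_\ell$ therefore contributes
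$$\ell\gamma\,\frac{\min(c,1/(\gamma c))-1/(\gamma j)}{y_*+\tilde\lambda}.$$
The atom has mass $\ell\gamma(c-1/(\gamma c))_+$, so adding it replaces the minimum by $c$. Since
$$y_*+\tilde\lambda=\frac{(j-c)(\gamma jc-1)}{jc},$$
we obtain (18). The case $y_*+\tilde\lambda=0$ follows by continuity.

**Learning curves.** For $f\in C[0,\infty]$ with $f(0)=0$, define
$$\bar f(\varsigma)=\ell f(\infty)+v^2\int\frac{f(s^2+v^2y)}{s^2+v^2y}\,\nu_\ell(dy).$$
Letting $\lambda\to0$ in (18) and using $j>1$ shows that $|\bar f|\le\sup|f|$. For $f=x/(x+\lambda)$, equations (17) and (18) show that $\bar f$ is continuous and that
$$\mathcal F[f]\simeq\bar f(\Sigma).\tag{19}$$
By (SW), both statements extend to every such $f$. Taking $f=1-e^{-\theta x}$ and $f=x\varphi_\theta^2$ gives
$$B(\theta)\simeq\ell+I_1(\theta),\qquad PP^\top\simeq I_2(\theta).$$
Equation (1) and Lemma 4 now yield the two curves.

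**Third bulk.** Choose a continuous $f\ge0$ that is positive exactly on $s^2+v^2O$. The rank of $\mathcal F[f]$ is at most the number $N_O$ of eigenvalues of $U$ in that interval. By (19) and the Eckart–Young theorem, for each $\eta>0$ at most $N_O+o(d)$ eigenvalues of $\bar f(\Sigma)$ exceed $\eta$. Since $\bar f$ is continuous,
$$N_O/d\ge\rho_\Sigma\{\bar f>\eta\}-o(1).$$
The continuous part of $\nu_\ell$ gives no mass to $O$. So $\bar f(\varsigma)>0$ exactly when $\gamma(1-\ell)^2>1$ and $y_*\in O$. Letting $\eta\to0$ completes the proof. ∎
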